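\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CR}[1]{\mathsf{cr}_{#1}}
\newcommand{\Col}{\mathcal C}
\newcommand{\BS}{\mathcal B}
\newcommand{\RCM}{\mathsf{RCM}}
\newcommand{\NCM}{\mathsf{NCM}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{On Local Limits at Every Depth:\\ Optimal Color Convergence and the Nested Configuration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

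\begin{document}
\maketitle

\begin{abstract}
Color convergence describes what message-passing graph neural networks can see of a large sparse graph. The refined configuration model of Pluska and Malhotra reproduces a color limit of finite mean degree up to a depth fixed in advance. We introduce the \emph{Nested Configuration Model} (NCM), which reproduces every color limit at all depths at once, with no assumption on degrees. For limits of maximum degree $D\ge3$ it is instance optimal: at every size and every depth $k$, its expected error is at most $22V_k$ times that of the best graph of the same size, where $V_k$ is the size of a $k$-ball in the $D$-regular tree. No model of maximum degree $D$ achieves a factor of smaller order. A tree-like variant determines the optimal rate of local approximation of every bounded-degree unimodular tree, and removes the factor $D^{3k}$ from the known bound in Alon's approximation problem for high-girth graphs. Finally, we construct a Galton--Watson local limit that no refined configuration model attains.
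\end{abstract}

\section{Introduction}

Random graph models are useful as substitutes for large networks only if they reproduce the statistics that an algorithm observes. For local algorithms these are the frequencies of balls, whose limits are described by \emph{local convergence} \cite{BS,AL}. Message Passing Graph Neural Networks (MPNNs) observe only the colors computed by color refinement \cite{Morris,Xu}. Pluska and Malhotra \cite{PM} introduced the corresponding notion of \emph{color convergence} and proposed the \emph{refined configuration model} (RCM) as a universal model for it. Their construction requires a finite mean degree and a fixed depth, and they leave convergence rates open. In this paper we give a model that is free of both restrictions, and we prove a finite-size form of universality: for bounded degrees, a single sample competes at every depth with the best graph tailored to that depth.

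\subsection*{Related Work}
Our results concern graph limits, their approximation by small graphs, and random graph models. We discuss the closest work in each area.

\textbf{Graph limits.} Every unimodular random tree is a local limit of finite graphs. This is due to Bowen \cite{Bowen}, Elek \cite{Elek} and Elek and Lippner \cite{EL}, with further proofs in \cite{BLS,BC}. For general unimodular networks the statement fails \cite{BCLV,BCV}. Colors encode universal covers, so the description of the \emph{set} of color limits in Theorem~\ref{thm:universal} also follows from the Bowen--Elek theorem. Our contribution is the model and its guarantees at each finite size.

\textbf{Approximation by small graphs.} Alon showed that the $k$-ball frequencies of a graph of maximum degree $D$ can be approximated within $\varepsilon$ by a graph of bounded size, and asked for explicit bounds. For girth at least $2k+2$, Fichtenberger, Peng and Sohler \cite{FPS} obtained $O(D^{3k+2}L/\varepsilon)$ nodes, where $L$ is the number of ball types. This is the closest quantitative result that we know. It treats one depth at a time and concerns the worst case. Bordenave and Coste \cite{BCo} characterize the lists of colors of a fixed depth that a graph can realize exactly.

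\textbf{Random graph models.} Stubs typed by neighborhoods of a fixed depth appear in Elek's construction \cite{Elek}, the colored configuration model of Bordenave and Caputo \cite{BC}, the NeSt model \cite{NeSt} and the RCM. We combine this idea with three classical devices: systematic sampling \cite{Madow}, fine-to-coarse matching along nested partitions as used in optimal transport (see e.g.\ \cite{WB}), and joining distant nodes to avoid short cycles \cite{ES}. Our counterexample for the RCM is in the spirit of Berbee and Bradley \cite{BB}, who showed that strong mixing does not make a stationary process a function of a recurrent Markov chain.

\subsection*{Contributions}
We introduce the nested configuration model and use it to strengthen the universality results of \cite[Section~4]{PM}.
\begin{itemize}
\item The model realizes every color limit, at all depths and without moment assumptions (Theorem~\ref{thm:universal}). The RCM cannot do so even for Galton--Watson trees of degree two (Theorem~\ref{thm:rcm}), contrary to \cite[Theorem~4.7]{PM}.
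\item Our main result, Theorem~\ref{thm:main}, bounds the error of the model at all depths simultaneously in terms of the least error of any graph of the same size. The factor lost has optimal order (Theorem~\ref{thm:tight}).
\item We determine the optimal rate of local approximation of each bounded-degree unimodular tree, averaged over sizes between $n$ and $2n$ (Theorem~\ref{thm:local}). We improve the bound of \cite{FPS} to $O_D(L/\varepsilon)$ (Corollary~\ref{cor:alon}).
\end{itemize}
Proofs are in the appendix. They use none of the theorems of \cite{PM}.

\section{Background}

We write $[n]=\{0,\dots,n-1\}$, and $\|\cdot\|$ for the $\ell^1$-norm. Graphs are finite undirected multigraphs whose nodes $v$ carry features $x_v$ from a countable set. A loop at $v$ contributes two copies of $v$ to the multiset $N(v)$ of neighbors. Loops and double edges count as cycles. The ball $B_k(v)$ is the rooted subgraph induced by the nodes within distance $k$ of $v$, and $\BS_k$ is the set of isomorphism classes of such balls. We abbreviate probability mass function to PMF.

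\subsection{Color Refinement}
Let $\CR0(v)=x_v$ and $\CR{k+1}(v)=(x_v,\ms{\CR k(w):w\in N(v)})$. The countable set of possible values of $\CR k$ is $\Col_k$. For $T\in\Col_k$ with $k\ge1$, the members of its multiset are its \emph{children}. Their number is $d_T$, and $m_T(S)$ is the multiplicity of the child $S$. For $j\le k$, the \emph{truncation} $T\mapsto T|_j$ sends $\CR k(v)$ to $\CR j(v)$.

Two nodes have the same color of depth $k$ if and only if their universal covers agree to depth $k$ \cite{Angluin,KV}. Thus $\CR k$ is a bijection from the trees in $\BS_k$ onto $\Col_k$. We use it to regard PMFs on $\Col_k$ as PMFs on $\BS_k$.

\subsection{Color Convergence and Local Convergence}
A \emph{color law} is a sequence $\nu=(\nu_k)_{k\ge0}$ of PMFs on $\Col_k$ that is consistent under truncation. Equivalently, it is the law of a random locally finite rooted tree. We say that $\nu$ has maximum degree at most $D$ if this tree does almost surely.

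Let $c_k(G)$ and $b_k(G)$ be the PMFs of $\CR k(v)$ and $B_k(v)$ for a uniform node $v$ of $G$. A \emph{random graph} is a sequence $G_t$ in which $G_t$ has $t$ nodes. It has \emph{color limit} $\nu$ if $\|c_k(G_t)-\nu_k\|\to0$ in probability for all $k$, and \emph{local limit} $\nu$ if the same holds for $b_k$. By Scheff\'e's lemma this agrees with the pointwise definitions in \cite{PM}.

\begin{definition}
For $k\ge1$ and $S,S'\in\Col_{k-1}$ let
\[\bar\nu_k(S,S')=\sum_{T\in\Col_k:\,T|_{k-1}=S}m_T(S')\,\nu_k(T).\]
We call $\nu$ \emph{involution invariant} if every $\bar\nu_k$ is symmetric.
\end{definition}

We do not normalize $\bar\nu_k$, so the mean degree may be infinite. For $k\ge2$ we have $\bar\nu_k(S,S')\le d_S$. Symmetry of $\bar\nu_1$ follows from that of $\bar\nu_2$ by summation. Unimodular trees are involution invariant by the mass transport principle \cite{AL}.

\subsection{Message Passing Graph Neural Networks}
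As in \cite{PM}, we allow arbitrary aggregation and combination maps, so that $k$-layer MPNNs compute exactly the functions of $\CR k$. Given two such networks $f$ and $f_*$, the empirical risk $R_{\rm emp}(f,G)$ is the fraction of nodes on which they disagree. For a random graph with color limit $\nu$, the true risk $R(f)$ is the $\nu_k$-mass of the colors on which they disagree. The worst-case generalization gap is therefore
\begin{equation}\label{eq:gap}
\gap_k(G):=\sup_{f,f_*}|R_{\rm emp}(f,G)-R(f)|=\tfrac12\|c_k(G)-\nu_k\|.
\end{equation}

\subsection{Galton--Watson Trees and the Refined Configuration Model}
In a \emph{Galton--Watson tree} (GWT), each node has a type $s$ from a countable set and the feature $x_s$. The root type is random, and each node independently draws the multiset of its children's types from a PMF determined by its own type. Only the features are observed.

In $\RCM_t(\mu)$, each of $t$ nodes independently draws a pair $(s,A)\sim\mu$, consisting of a type from a countable set and a finite multiset of types. It receives the feature $x_s$ and a stub labeled $(s,s')$ for each $s'\in A$. Stubs labeled $(s,s')$ are matched uniformly with stubs labeled $(s',s)$ for as long as possible. Let $w(s,s')$ be the expected number of stubs labeled $(s,s')$ at a node. Then $\mu$ is \emph{involution invariant with finite degree} if $w$ is symmetric and summable.

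\section{Nested Configuration Model}

Our model promises each node a color of infinite depth. A finite graph can rarely keep all such promises, so we keep each one to as large a depth as the available stubs allow.

An \emph{infinite color} $\tau$ is a sequence of colors $\tau|_k\in\Col_k$ that is consistent under truncation. It has children $\tau^1,\dots,\tau^d$: these are infinite colors such that $\tau^1|_{k-1},\dots,\tau^d|_{k-1}$ are the children of $\tau|_k$ for all $k\ge1$. To find them, order the children of $\tau|_1$ and lift the order one depth at a time.

\begin{definition}\label{def:ncm}
Let $\nu$ be a color law. Fix nested partitions of $[0,1)$, the $k$-th of which consists of half-open intervals $I_T$ of length $\nu_k(T)$, $T\in\Col_k$, with $I_T\subseteq I_{T|_{k-1}}$ for $k\ge1$. The \emph{nested configuration model} $\NCM_t(\nu)$ is generated on $\{v_i\}_{i\in[t]}$ as follows.
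\begin{itemize}
\item Draw one uniform $\theta\in[0,1)$. Node $v=v_i$ receives the infinite color $\tau_v$ whose intervals contain $(i+\theta)/t$, and the feature $\tau_v|_0$.
\item Node $v$ receives one stub for each child $\tau_v^a$. For $k\ge1$, the \emph{$k$-type} of this stub is $(\tau_v|_{k-1},\tau_v^a|_{k-1})$. Two distinct stubs are \emph{$k$-compatible} if their $k$-types have the form $(S,S')$ and $(S',S)$. Let $J\ge t$ be the least integer such that any two $J$-compatible stubs are $k$-compatible for all $k$.
\item Run rounds $k=J,J-1,\dots,1$. In round $k$, join a uniformly chosen $k$-compatible pair of free stubs into an edge, until no such pair remains. Discard the stubs that are free at the end.
\end{itemize}
The \emph{tree-like} variant $\NCM^*_t(\nu)$ admits a pair in round $k$ only if its nodes are at distance greater than $2k+2$ in the current graph. It always produces a simple graph.
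\end{definition}

The integer $J$ exists because there are finitely many stubs and $(k+1)$-compatibility implies $k$-compatibility. Neither model has a depth or a degree cutoff among its parameters.

\begin{example}
Let $\nu$ be the color law of a path on three nodes with equal features. For $t=3m$ there are exactly $m$ middle nodes and $2m$ end nodes, and the output consists of $m$ paths. For $t=3m+2$, with probability $1/3$ there are two surplus end nodes. They are joined to each other in round $1$, so their colors are correct at depth $1$, though not at depth $2$.
\end{example}

\begin{theorem}\label{thm:universal}
For every color law $\nu$, the following statements are equivalent:
\begin{itemize}
\item[(a)] $\nu$ is the color limit of some random graph.
\item[(b)] $\nu$ is involution invariant.
\item[(c)] $\nu$ is the color limit of $\NCM_t(\nu)$.
\item[(d)] $\nu$ is the local limit of $\NCM^*_t(\nu)$.
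\end{itemize}
In (c) and (d), convergence then holds along every sequence of outcomes.
\end{theorem}

With \eqref{eq:gap} we obtain a version of \cite[Corollary~4.6]{PM} in which one parameter serves networks of all depths.

\begin{corollary}
Let $G_t$ have color limit $\nu$. Then for every $k$,
\[\sup_{f,f_*}\big|R_{\rm emp}(f,\NCM_t(\nu))-R_{\rm emp}(f,G_t)\big|\to0\]
in probability, where $f$ and $f_*$ range over $k$-layer MPNNs.
\end{corollary}

\begin{remark}
The mixture of the $d$-regular trees with weights proportional to $d^{-2}$ is involution invariant. Hence color limits can have infinite mean degree, as is known for local limits \cite[Section~3]{BLS}. Finite mean degree must therefore be read as a hypothesis in \cite[Theorem~3.14, Corollaries~4.5 and~4.6]{PM}.
\end{remark}

According to \cite[Theorem~4.7]{PM}, every GWT that is a local limit is the local limit of an RCM. The argument applies unimodularity to the hidden types, although it is only known for the observed features. The conclusion fails, so a larger class of models is needed even for GWTs.

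\begin{theorem}\label{thm:rcm}
There is a GWT with three features and all degrees equal to two that is the local limit of a random graph, but is not the local limit of $\RCM_t(\mu)$ for any $\mu$ that is involution invariant with finite degree.
\end{theorem}

The obstruction is that the types of an RCM recur along a path, so some word of features can repeat arbitrarily often. The types of a GWT need never recur.

\section{Convergence Rates}

Throughout this section, $\nu$ is involution invariant and $D\ge3$ is an integer. Let $V_0=1$ and $V_{k+1}=(D-1)V_k+2$, so that $V_k$ is the size of a $k$-ball in the $D$-regular tree. Define
\[
\opt_k(t)=\inf_{H}\|c_k(H)-\nu_k\|,\qquad
\Phi_k(t)=\sum_{T\in\Col_k}\min\{\nu_k(T),1/t\},\qquad
\eta_D=\sum_{T\in\Col_1:\,d_T>D}d_T\,\nu_1(T).
\]
The infimum is over all graphs $H$ on $t$ nodes, with no restriction on degrees. By dominated convergence, $\Phi_k(t)\to0$ as $t\to\infty$. If $\nu$ has maximum degree at most $D$, then $\eta_D=0$.

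\subsection{Color Convergence and Generalization Gap}

\begin{theorem}\label{thm:main}
Let $t\ge1$ and $G=\NCM_t(\nu)$, and suppose $\eta_D<\infty$. There is a random variable $K$ with $\E K\le22$ such that almost surely, for all $k\ge0$ simultaneously,
\[\|c_k(G)-\nu_k\|\le K\,V_k\,\big(\min\{\opt_k(t),\Phi_k(t)\}+\eta_D\big).\]
\end{theorem}

The proof rests on two observations. A stub remains free after round $j$ only because of rounding or parity at depth $j$, and every graph on $t$ nodes must pay for both. Moreover, such a stub affects colors of depth $k$ only within distance $k-j$, unless it also survives later rounds.

\begin{corollary}
Let $G_t$ be any random graph whose color limit $\nu$ has maximum degree at most $D$. Then for all $k$ and $t$,
\[\E\gap_k(\NCM_t(\nu))\le22\,V_k\;\E\gap_k(G_t).\]
\end{corollary}

For bounded degrees and finitely many features, the gap of the NCM is $O(1/t)$ at each depth. The RCM draws features independently, so its expected gap is $\Omega(t^{-1/2})$ as soon as two features have positive mass.

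The graphs that are best for different depths may be very different. The factor $V_k$ is the price of competing with all of them, and two depths already force it.

\begin{theorem}\label{thm:tight}
For all $D\ge3$ and $k\ge1$ there are a size $t$ and an involution invariant $\nu$ of maximum degree $D$, with $\opt_k(t)>0$, such that the following holds. If a random graph $G$ on $t$ nodes satisfies $\E\|c_0(G)-\nu_0\|\le C\opt_0(t)$ for some finite $C$, then almost surely
\[\|c_k(G)-\nu_k\|\ge\tfrac14V_{k-1}\opt_k(t).\]
If $G$ has maximum degree at most $D$, as $\NCM_t(\nu)$ does, then $V_{k-1}$ can be replaced by $V_k$.
\end{theorem}

\subsection{Local Convergence}

For bounded degrees, the next theorem identifies $\Phi_k$ as the optimal rate of local approximation, up to factors depending only on $D$ and $k$. The lower bound has to average over sizes, since particular sizes may admit an exact solution.

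\begin{theorem}\label{thm:local}
Let $G=\NCM_t^*(\nu)$. For all $k,t\ge1$,
\[\E\|b_k(G)-\nu_k\|\le5D^2V_kV_{2k+2}\,\big(\Phi_k(t)+\eta_D\big).\]
If $\eta_D=0$, the bound holds for every outcome. Conversely, if $n\ge2$ and $\max_T\nu_k(T)\le1-1/n$, then any graphs $H_t$ on $t$ nodes satisfy
\[\frac1n\sum_{t=n+1}^{2n}\|b_k(H_t)-\nu_k\|\ge\frac1n\sum_{t=n+1}^{2n}\opt_k(t)\ge\frac{\Phi_k(n)}{64}.\]
\end{theorem}

In terms of the number of possible trees, the factors exponential in $k$ disappear.

\begin{corollary}\label{cor:alon}
Suppose the feature set is finite, and let $L_k$ be the number of trees in $\BS_k$ of maximum degree at most $D$. There are numbers $\varepsilon_k\to0$, depending only on $D$, such that for every involution invariant $\nu$ of maximum degree at most $D$, every outcome $G$ of $\NCM^*_t(\nu)$ satisfies
\[\|b_k(G)-\nu_k\|\le(2D+1+\varepsilon_k)\,\frac{L_k}{t}\qquad\text{for all }k\ge1.\]
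For one such $\nu$ and each $k\ge1$, there are infinitely many $t$ for which no graph on $t$ nodes has error below $L_k/(64t)$.
\end{corollary}

In particular, let $H$ have maximum degree at most $D$ and girth at least $2k+2$. Taking $\nu=(c_j(H))_j$ gives a simple graph on $O_D(L_k/\varepsilon)$ nodes whose $k$-ball frequencies are within $\varepsilon$ of those of $H$, for any $\varepsilon\in(0,1)$.

The models do not depend on $D$, so for unbounded degrees we may choose $D$ as a function of $t$.

\begin{example}
Let $\nu$ be the Poisson$(\lambda)$ GWT, the limit of sparse Erd\H os--R\'enyi graphs. Fix $\alpha\in(0,1)$ and put $Z_k=\sum_T\nu_k(T)^\alpha$. The numbers of children of the root whose subtree to depth $k$ is $S$ are independent Poisson variables with means $\lambda\nu_k(S)$. With $C=\sum_{m\ge1}(\lambda^m/m!)^\alpha$, this gives
\[Z_{k+1}\le\prod_S\big(1+C\nu_k(S)^\alpha\big)\le e^{CZ_k}.\]
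Since $Z_0=1$, all $Z_k$ are finite, and $\Phi_k(t)\le Z_kt^{\alpha-1}$. For $D=\lceil\log t\rceil$, the term $\eta_D\le\lambda^{D+1}/D!$ decays faster than any power of $t$. Hence $\NCM_t^*(\nu)$ has expected error at most $t^{-1+o(1)}$ at each depth. The Erd\H os--R\'enyi graph itself has expected error $\Omega(t^{-1/2})$, from the fluctuations of its number of isolated nodes.
\end{example}

\section{Discussion, Limitations and Broader Impact}
The nested configuration model is universal for color limits at all depths, and its tree-like variant is universal for unimodular trees. For bounded degrees, the former matches the accuracy of every competing graph up to a factor of optimal order.

\textbf{Limitations and Future Work.} Instance optimality at each individual size is proved for colors only. For balls, our lower bound averages over sizes, and we do not claim that the constant in Theorem~\ref{thm:local} is sharp. For heavy-tailed degrees we prove convergence but not an optimal rate. The parameter $\nu$ is an infinite object, and we have not studied how to represent it or sample from the model efficiently. The tree in Theorem~\ref{thm:rcm} uses infinitely many hidden types. We do not know whether every unimodular GWT with finitely many types and finite mean degree is the limit of an RCM.

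\textbf{Broader Impact.} This work is theoretical. Small graphs with certified local statistics may be useful for testing MPNNs, but our guarantees do not cover global properties such as connectivity or community structure.

\appendix

\section{Nested Configuration Model Proofs}

Let $G$ be an outcome of either model. Put
\[N_k(T)=|\{v:\tau_v|_k=T\}|,\qquad \Delta_k=\|N_k-t\nu_k\|.\]
Let $G^k$ be the graph after round $k$, with $G^k=G^J$ for $k>J$. Let $F_k$ be the number of free stubs in $G^k$, and $Q_k$ the set of nodes carrying them. For a $k$-type $e=(S,S')$ write $\bar e=(S',S)$. Let $n(e)$ count the stubs of $k$-type $e$, and $\varphi(e)$ those among them that are free in $G^k$. Whenever $\bar\nu_k(S,S')$ is finite,
\begin{equation}\label{eq:count}
n(S,S')-t\bar\nu_k(S,S')=\sum_{T|_{k-1}=S}m_T(S')\big(N_k(T)-t\nu_k(T)\big).
\end{equation}
Definition~\ref{def:ncm} gives the following for all $k\ge1$.
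\begin{itemize}
\item[(M1)] Every edge of $G^k$ joins $k$-compatible stubs. Hence $\varphi(e)-\varphi(\bar e)=n(e)-n(\bar e)$.
\item[(M2)] In $\NCM$, no two free stubs of $G^k$ are $k$-compatible. In $\NCM^*$, any two such stubs lie on nodes at distance at most $2k+2$ in $G^k$.
\item[(M3)] In $\NCM^*$, the graph $G^k$ has no cycle of length at most $2k+3$. For $k\ge J$ it is a forest, because $J\ge t$.
\item[(M4)] We have $Q_k\subseteq Q_{k+1}$, and every edge of $G$ outside $G^k$ has both ends in $Q_k$. In particular, distances to $Q_k$ are the same in $G$ and $G^k$.
\end{itemize}
Distances are taken in $G$ unless stated otherwise. We write $\langle x\rangle$ for the distance from $x$ to the nearest integer. Color counts are integers, so
\begin{equation}\label{eq:integer}
t\opt_k(t)\ge\sum_T\langle t\nu_k(T)\rangle.
\end{equation}

\begin{lemma}\label{lem:round}
We have $\E N_k=t\nu_k$ and $\E\Delta_k\le2t\opt_k(t)$. For every outcome, both $\Delta_k$ and $|\{T:N_k(T)>0\}|$ are at most $2t\Phi_k(t)$.
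\end{lemma}
\begin{proof}
Let $x=t\nu_k(T)$. Then $N=N_k(T)$ counts the points of $\mathbb Z+\theta$ in a half-open interval of length $x$. So $N\in\{\lfloor x\rfloor,\lceil x\rceil\}$ and $\E N=x$. It follows that $\E|N-x|=2\langle x\rangle(1-\langle x\rangle)$, and \eqref{eq:integer} gives the bound on $\E\Delta_k$.

Both $N_k$ and $t\nu_k$ have total mass $t$, so $(x-N)_+$ and $(N-x)_+$ each sum over $T$ to $\Delta_k/2$. The remaining claims follow by summing $(x-N)_+\le\min\{x,1\}$ and $\min\{N,1\}\le\min\{x,1\}+(N-x)_+$.
\end{proof}

\begin{lemma}\label{lem:local}
\leavevmode
\begin{itemize}
\item[(i)] If $\dist(v,Q_j)>k-j$ for all $1\le j\le k$, then $\CR k(v)=\tau_v|_k$.
\item[(ii)] In $\NCM^*$, if $\dist(v,Q_j)>k$ for some $j\ge\max\{1,k-1\}$, then $B_k(v)$ is a tree.
\end{itemize}
\end{lemma}
\begin{proof}
We prove (i) by induction, the case $k=0$ being trivial. For $k\ge1$ we have $v\notin Q_k$. By (M1), each stub $a$ of $v$ leads to a neighbor $u$ with $\tau_u|_{k-1}=\tau_v^a|_{k-1}$. This neighbor satisfies the hypothesis for $k-1$, so $\CR{k-1}(u)=\tau_v^a|_{k-1}$. Thus $\CR k(v)$ and $\tau_v|_k$ have the same feature and the same children.

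For (ii), (M4) shows that $B_k(v)$ is a subgraph of $G^j$. A $k$-ball that is not a tree has a cycle of length at most $2k+1\le2j+3$, which (M3) excludes.
\end{proof}

\subsection{Universality}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Both (c) and (d) imply (a), since a ball determines the color of its root. Assume (a) and let $k\ge2$. For a graph $H$ on $t$ nodes, $t\sum_{T|_{k-1}=S}m_T(S')c_k(H)(T)$ counts directed edges from color $S$ to color $S'$, so it is symmetric. The coefficients satisfy $m_T(S')\le d_S$, so symmetry passes to $\ell^1$-limits. This proves (b).

Assume (b). Fix an outcome of either model for every $t$, and fix $k\ge2$. Smaller depths follow by truncation. By Lemma~\ref{lem:round}, $\Delta_j=o(t)$ for each $j$.

\emph{Small sets have small neighborhoods in $G^k$.} Given $\varepsilon>0$, choose a finite $\mathcal F\subseteq\Col_2$ with $\nu_2(\mathcal F)>1-\varepsilon$. Let $M$ bound the degrees of the children of colors in $\mathcal F$. For large $t$, at most $\varepsilon t$ nodes have $\tau_v|_2\notin\mathcal F$. If $\tau_v|_2\in\mathcal F$ and $u$ is adjacent to $v$ in $G^k$, then $\tau_u|_1$ is a child of $\tau_v|_2$ by (M1), so $u$ has at most $M$ stubs. Every set $A$ therefore has at most $M|A|+\varepsilon t$ neighbors in $G^k$. Thus sets of size $o(t)$ have $o(t)$ neighbors. By iteration, their $r$-neighborhoods in $G^k$ have size $o(t)$ for each fixed $r$.

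\emph{The set $Q_k$ is small.} Fix a $k$-type $e=(S,S')$. By (M1), \eqref{eq:count} and symmetry of $\bar\nu_k$,
\[|\varphi(e)-\varphi(\bar e)|\le(d_S+d_{S'})\Delta_k=o(t).\]
If $\varphi(\bar e)=0$, this bounds $\varphi(e)$. Otherwise, by (M2), all free stubs of type $e$ lie within distance $2k+2$ of a single node in $G^k$. There are $o(t)$ nodes at that distance, each with at most $d_S$ stubs of type $e$. Hence $\varphi(e)=o(t)$. For any finite $\mathcal F\subseteq\Col_k$, the nodes with $\tau_v|_k\in\mathcal F$ carry finitely many $k$-types, so $|Q_k|\le t(1-\nu_k(\mathcal F))+o(t)$. It follows that $|Q_k|=o(t)$.

By the first step and (M4), all but $o(t)$ nodes satisfy $\dist(v,Q_k)>k$. By Lemma~\ref{lem:local}, these nodes have $\CR k(v)=\tau_v|_k$, and in $\NCM^*$ their $k$-balls are trees. Together with $\Delta_k=o(t)$, this proves (c) and (d).
\end{proof}

\subsection{A Galton--Watson Tree Beyond the Refined Configuration Model}

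\begin{proof}[Proof of Theorem~\ref{thm:rcm}]
A sequence has an \emph{$m$-th power of period $p$ at $i$} if its entries in $[i,i+mp)$ form $m$ copies of one block of length $p\ge1$. Let $(\xi_i)_{i\in\mathbb Z}$ be independent infinite strings of fair bits, and let $\xi_i^r$ be the first $r$ bits of $\xi_i$. Let $\rho_i$ be the least $r\ge1$ such that the sequence $\xi^r$ has no fourth power at $i$. Since $\mathbb P(\rho_i>r)\le\sum_{p\ge1}2^{-3pr}$, the variable $\rho_i$ has finite mean. The words $Y_i=\#\,\xi_i^{\rho_i}$ over $\{0,1,\#\}$ form a stationary ergodic sequence, being a factor of an i.i.d.\ sequence.

Bias the law of $Y$ by the length of $Y_0$. Let $W$ be the two-way infinite path whose features spell $\cdots Y_{-1}Y_0Y_1\cdots$, rooted at a uniform letter of $Y_0$. By the ergodic theorem, $W$ is the local limit of the path that spells the first $t$ letters of $Y_0Y_1\cdots$.

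\emph{$Y$ has no fifth power.} Suppose it has one of period $p$ at $i$. Choose $j\in[i,i+p)$ with $r=\rho_j$ minimal. Every word in the power reveals at least $r$ bits, so $\xi^r$ has period $p$ on $[i,i+5p)$. Then $\xi^r$ has a fourth power at $j$, contradicting the definition of $\rho_j$.

\emph{$W$ is a GWT.} Let $p_-$ be the largest $p$ such that $\xi^1$ has a square of period $p$ contained in $[-4p,0)$, or $0$ if there is none. Define $p_+$ likewise using $[0,4p)$. For each $p$ these events have probability at most $4p2^{-p}$, so $p_*=\max\{p_-,p_+\}$ is almost surely finite. Let $r_-$ be the least $r\ge1$ such that the strings $\xi^r_i$, $-4p_*\le i<0$, are distinct. Define $r_+$ likewise using $0\le i<4p_*$, and put $r_*=\max\{r_-,r_+\}$.

Call a fourth power of period $p$ in $\xi^r$ \emph{crossing} if it contains positions $-1$ and $0$. Such a power lies in $[-4p,4p)$ and has at least $2p$ positions on one side of the cut. Hence $p\le p_*$ and $r<r_*$. All crossing fourth powers are therefore determined by the countably valued variable
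\[Z=\big(p_-,p_+,r_-,r_+,(\xi_i^{r_*})_{-4p_*\le i<4p_*},Y_0\big).\]
For each $z$, the event $\{Z=z\}$ is the intersection of an event depending on $(\xi_i)_{i<0}$ and an event depending on $(\xi_i)_{i\ge0}$. On this event, $(Y_i)_{i<0}$ is a function of $z$ and $(\xi_i)_{i<0}$, while $(Y_i)_{i\ge0}$ is always a function of $(\xi_i)_{i\ge0}$. The two halves of $Y$ are thus independent given $Z$. Biasing by the length of $Y_0$ changes only the law of $Z$.

Give the root of $W$ the type consisting of $Z$ and its position in $Y_0$. Given this type, the two rays from the root are independent. Give every other node the type consisting of the root type, its side, and the word read from the root up to that node. There are countably many types, and each node's type contains the entire history of its ray. The conditional laws of the next letter therefore define a GWT with the law of $W$.

\emph{$W$ is not the limit of an RCM.} Suppose it is the local limit of $\RCM_t(\mu)$, with $w$ symmetric and summable. By the law of large numbers, there are $tw(s,s')+o(t)$ stubs labeled $(s,s')$. Since $w$ is symmetric, all but $o(t)$ nodes have all their stubs matched. Hence $\mu$ is supported on pairs $(s,A)$ with $|A|=2$.

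Start at a uniform stub and walk without backtracking. The matchings are uniform, so over any fixed number of steps, the labels of the stubs by which we leave successive nodes converge in law to a Markov chain. Its initial law is $w/2$, and its transition probabilities are
\[\mathbb P\big((s,s')\to(s',s'')\big)=\frac{(1+\mathbf 1_{s=s''})\,\mu(s',\ms{s,s''})}{w(s',s)}.\]
The numerators sum over $s$ to $w(s',s'')$, so symmetry of $w$ makes $w/2$ stationary. Every state of positive mass is therefore recurrent. Choose such a state $(s,s')$ with $x_s=\#$, and a closed trajectory from it that has positive probability. The trajectory spells a word $u$ beginning with $\#$. Repeating it five times shows that, with positive probability, $W$ spells $u^5\#$ in one of the two directions from its root. In either direction this yields a fifth power in $Y$, a contradiction.
\end{proof}

\section{Convergence Rate Proofs}

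Let $\nu$ be involution invariant and $D\ge3$. For the upper bounds we may assume $\eta_D<\infty$, so that every $\bar\nu_k$ has finite total mass. Call a node \emph{heavy} if it has more than $D$ stubs, and \emph{light} otherwise. Let $h$ be the number of stubs on heavy nodes. By Lemma~\ref{lem:round}, $\E h=t\eta_D$.

\begin{lemma}\label{lem:volume}
For every set $A$ of nodes and every $r\ge0$, at most $V_r(|A|+h)$ nodes lie within distance $r$ of $A$ or of a heavy node.
\end{lemma}
\begin{proof}
Call the members of $A$ and the heavy nodes \emph{sources}. On a shortest path to the set of sources, all nodes but the last are light. Along such paths of length at most $r$, a light source is reached from at most $V_r$ nodes. A heavy source with $d$ stubs is reached from at most $1+d\sum_{i<r}(D-1)^i\le dV_r$ nodes.
\end{proof}

\begin{lemma}\label{lem:free}
Let $k\ge1$. Let $O_k$ be the number of $S\in\Col_{k-1}$ with $n(S,S)$ odd, and let $\Lambda_k$ be the number of $k$-types that occur on light nodes. Then
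\begin{align*}
F_k&\le D\Delta_k+h+t\eta_D+O_k&&\text{in }\NCM,\\
F_k&\le D\Delta_k+2h+t\eta_D+DV_{2k+2}(\Lambda_k+h)&&\text{in }\NCM^*.
\end{align*}
\end{lemma}
\begin{proof}
By (M1),
\[F_k=\sum_e\big(n(e)-n(\bar e)\big)_++\sum_e\min\{\varphi(e),\varphi(\bar e)\}.\]
By symmetry of $\bar\nu_k$ and \eqref{eq:count}, the first sum is at most
\[\sum_e|n(e)-t\bar\nu_k(e)|\le\sum_Td_T\,|N_k(T)-t\nu_k(T)|\le D\Delta_k+h+t\eta_D.\]
In $\NCM$, (M2) shows that only types with $e=\bar e$ contribute to the second sum. For these, $\varphi(e)\le1$ and $\varphi(e)\equiv n(e)\pmod2$. So the second sum equals $O_k$.

In $\NCM^*$, call a node \emph{exposed} if it is within distance $2k+2$ of a heavy node. By Lemma~\ref{lem:volume}, exposed nodes carry at most $h+DV_{2k+2}h$ stubs. This bounds the total contribution of the types $e$ all of whose free stubs lie on exposed nodes. Any other type $e$ has a free stub on an unexposed node $u$, and there are at most $\Lambda_k$ such types. By (M2), all free stubs of type $\bar e$ then lie in $B_{2k+2}(u)$, which consists of at most $V_{2k+2}$ light nodes. Each of these types thus contributes at most $DV_{2k+2}$.
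\end{proof}

\subsection{Color Convergence and Generalization Gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta_j=\min\{\opt_j(t),\Phi_j(t)\}+\eta_D$. This sequence is nondecreasing, because truncation contracts $\ell^1$-distances and $x\mapsto\min\{x,1/t\}$ is subadditive. By Lemma~\ref{lem:round}, $\E\Delta_j\le2t\delta_j$.

We first bound the parity term for $j\ge1$. Let $H$ be any graph on $t$ nodes and $N^H=t\,c_j(H)$. For each $S$, the sum $\sum_{T|_{j-1}=S}m_T(S)N^H(T)$ is twice the number of edges of $H$ with both ends colored $S$. If $n(S,S)$ is odd, then some $T$ with $T|_{j-1}=S$ must have $N_j(T)\ne N^H(T)$. Consequently,
\[O_j\le\|N_j-N^H\|\le\Delta_j+t\|c_j(H)-\nu_j\|.\]
Taking expectations and the infimum over $H$ gives $\E O_j\le3t\opt_j(t)$. We also have $O_j\le|\{T:N_j(T)>0\}|\le2t\Phi_j(t)$. Lemmas~\ref{lem:round} and~\ref{lem:free} now yield
\[\E(F_j+h)\le(2D+3)\,t\min\{\opt_j(t),\Phi_j(t)\}+3t\eta_D\le(2D+3)\,t\delta_j.\]

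By Lemmas~\ref{lem:local}(i) and~\ref{lem:volume}, at most $\sum_{j=1}^kV_{k-j}(F_j+h)$ nodes have $\CR k(v)\ne\tau_v|_k$. Since $V_k\ge(D-1)^jV_{k-j}$, we obtain
\begin{equation}\label{eq:damage}
t\|c_k(G)-\nu_k\|\le V_k\Big(\frac{\Delta_k}{(D-1)^k}+2\sum_{j=1}^k\frac{F_j+h}{(D-1)^j}\Big).
\end{equation}
Define
\[K=\sum_{j\ge0}\frac{\Delta_j}{(D-1)^j\,t\delta_j}+2\sum_{j\ge1}\frac{F_j+h}{(D-1)^j\,t\delta_j},\]
omitting the terms with $\delta_j=0$, whose numerators vanish almost surely. As $\delta_j\le\delta_k$ for $j\le k$, the right side of \eqref{eq:damage} is almost surely at most $KV_kt\delta_k$ for all $k$. Finally,
\[\E K\le\frac{2(D-1)}{D-2}+\frac{2(2D+3)}{D-2}=\frac{6D+4}{D-2}\le22.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
There are $D$-regular graphs of arbitrarily large girth \cite{ES}. Taking a bipartite double cover, we get a $D$-regular bipartite graph $H$ of girth greater than $V_k\ge4$, with sides $U$ and $U'$ of size $n$. Give all nodes of $U$ one feature $a$, and give each node of $U'$ its own new feature. Since $H$ has no $4$-cycle, its nodes have pairwise distinct colors of depth $1$.

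Let $t=2n$. Define $\nu$ as the mixture of the color laws of three graphs:
\begin{itemize}
\item $H$, with weight $1-1/n$;
\item the edgeless graph on $U'$, with weight $1/t$;
\item one isolated node with a further new feature, with weight $1/t$.
\end{itemize}
This law is involution invariant, and $\opt_k(t)\le\|c_k(H)-\nu_k\|\le4/t$. Each depth-$k$ color $T$ of $H$ has $t\nu_k(T)=1-1/n$, so $\opt_k(t)>0$ by \eqref{eq:integer}. The vector $t\nu_0$ assigns $n-1$ to $a$ and $1$ to each of the other features. Hence $\opt_0(t)=0$, and $G$ almost surely has exactly these feature counts.

Let $M$ be the set of nodes of $H$ whose color of depth $1$ does not occur in $G$. Only $n-1$ nodes of $G$ have feature $a$, so $M\cap U\ne\emptyset$. If the depth-$k$ color of $v\in H$ occurs in $G$, then so does the depth-$1$ color of every node within distance $k-1$ of $v$. Let $M_j$ be the set of nodes within distance $j$ of $M$ in $H$. Then $G$ misses at least $|M_{k-1}|$ colors of depth $k$, each of mass at least $1/(2t)$. The $\ell^1$-distance is at least twice the missing mass, so
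\begin{equation}\label{eq:missing}
\|c_k(G)-\nu_k\|\ge|M_{k-1}|/t\ge\tfrac14|M_{k-1}|\opt_k(t).
\end{equation}

For $j<k$, any set $A$ of $V_j$ nodes of $H$ has a closed neighborhood of size at least $V_{j+1}$. Otherwise this neighborhood would induce a forest, by the girth assumption. At least $DV_j-(V_j-1)$ of its edges would meet $A$, so it would have at least $(D-1)V_j+2=V_{j+1}$ nodes after all. Starting from $|M|\ge V_0$, we obtain $|M_{k-1}|\ge V_{k-1}$. With \eqref{eq:missing}, this proves the first claim.

Suppose now that $G$ has maximum degree at most $D$. By the same argument, it suffices to show $|M|\ge V_1=D+1$. Identify $U'$ with the nodes of $G$ that carry the same features. For each $u\in U\setminus M$, choose a representative in $G$ with the same color of depth $1$. It has the same neighbors as $u$. Exactly $|M\cap U|-1$ nodes of $G$ with feature $a$ are not representatives. Each node of $U'\setminus M$ has as many edges to these nodes in $G$ as it has to $M\cap U$ in $H$. So at most $D(|M\cap U|-1)$ edges of $H$ join $M\cap U$ to $U'\setminus M$, and at least $D$ edges of $H$ lie inside $M$. A set of at most $D$ nodes induces a forest in $H$ and spans fewer than $D$ edges. Hence $|M|\ge D+1$.
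\end{proof}

\subsection{Local Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:local}, if $\dist(v,Q_k)>k$ then $B_k(v)$ is the tree identified with $\tau_v|_k$. Lemma~\ref{lem:round} gives $\Delta_k\le2t\Phi_k(t)$ and $\Lambda_k\le2Dt\Phi_k(t)$. By Lemmas~\ref{lem:volume} and~\ref{lem:free},
\begin{align*}
t\|b_k(G)-\nu_k\|&\le\Delta_k+2V_k(F_k+h)\\
&\le\big(2+4DV_k+4D^2V_kV_{2k+2}\big)\,t\Phi_k(t)+2V_k\big((3+DV_{2k+2})h+t\eta_D\big).
\end{align*}
The upper bound follows from $\E h=t\eta_D$. If $\eta_D=0$, then $h=0$ in every outcome.

For the lower bound, $\|b_k(H_t)-\nu_k\|\ge\opt_k(t)$ because balls determine colors. Let $0<p\le1/2$ and $m=\min\{\lfloor n/2\rfloor,\lfloor1/(2p)\rfloor\}$. Then $\frac14\min\{np,1\}\le mp\le\frac12$, so
\[\langle tp\rangle+\langle(t+m)p\rangle\ge\langle mp\rangle\ge\tfrac14\min\{np,1\}.\]
Summing over the at least $n/2$ integers $t$ with $n<t\le2n-m$ gives $\sum_{t=n+1}^{2n}\langle tp\rangle\ge\frac n{16}\min\{np,1\}$. By \eqref{eq:integer},
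\[\frac1n\sum_{t=n+1}^{2n}\opt_k(t)\ge\frac1{32}\sum_{T:\,\nu_k(T)\le1/2}\min\{\nu_k(T),1/n\}.\]
The last sum omits at most one color, whose contribution to $\Phi_k(n)$ is at most $1/n$. The other colors have total mass at least $1/n$, so they contribute at least $1/n$. The sum is therefore at least $\Phi_k(n)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alon}]
The case $k=1$ follows from Theorem~\ref{thm:local} and $\Phi_1(t)\le L_1/t$, so let $k\ge2$. Suppose there are $q$ features. Let $a_j$ count the rooted trees of depth at most $j$ in which every node has at most $D-1$ children, and write $a=a_{k-1}$. Then
\[a_0=q,\qquad a_{j+1}=q\binom{a_j+D-1}{D-1}\ge\frac{a_j^2}2,\qquad L_k=q\binom{a+D}{D}\ge\frac{a^3}{D!}.\]
Since $a_1\ge3$, we get $a\ge(3/2)^{2^{k-2}}$.

A $k$-type is determined by the two branches of depth $k-1$ on either side of an edge in a tree. Hence $\Lambda_{k-1}\le\Lambda_k\le a^2$. Splitting the children of the root into two groups shows that $L_{k-1}\le a^2$. Moreover, $h=\eta_D=0$, and $\Delta_j\le L_j$ because $|N_j(T)-t\nu_j(T)|\le1$ for each color.

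By Lemma~\ref{lem:local} and (M4), $B_k(v)$ is the tree identified with $\tau_v|_k$ whenever $v\notin Q_k$ and $\dist(v,Q_{k-1})>k$. Lemmas~\ref{lem:volume} and~\ref{lem:free} therefore give
\[t\|b_k(G)-\nu_k\|\le\Delta_k+2F_k+2V_kF_{k-1}\le(2D+1)L_k+6DV_kV_{2k+2}\,a^2.\]
Since $a^2\le D!\,L_k/a$, we may take $\varepsilon_k=6D\cdot D!\,V_kV_{2k+2}\,(2/3)^{2^{k-2}}$, which tends to $0$.

For the last claim, let $\nu$ be the cluster of the root in bond percolation with parameter $1/2$ on the $D$-regular tree, with independent uniform features. It is unimodular \cite{AL} and gives positive mass to all $L_k$ trees. Thus $\Phi_k(n)=L_k/n$ for large $n$. By Theorem~\ref{thm:local}, each interval $(n,2n]$ with $n$ large contains a $t$ with $\opt_k(t)\ge L_k/(64n)\ge L_k/(64t)$.
\end{proof}

\end{document}
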